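# Minimax Estimation of Sparse Covariance Matrices under Every Pattern of Missing and Noisy Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known optimal rates for sparse covariance estimation from incomplete data depend on the smallest number of joint observations of two variables. They describe the worst pattern of missingness, which may be much worse than the observed one. This paper determines the minimax risk under the $l_1$ norm for each fixed pattern and each array of noise levels. First, a weighted sample covariance is used to define a hard thresholding estimator that needs no knowledge of the sparsity, and its risk is bounded. A matching lower bound is then proved. For jointly sub-Gaussian data, this gives an explicit rate, up to constants, whenever the risk is below a constant. If only the coordinates are sub-Gaussian, the bounds differ by at most a logarithmic factor, and no formula in the pairwise sample sizes can close this gap. Finally, examples show that the improvement over the earlier rate can be polynomial.

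**Keywords**

High-Dimensional Covariance Matrix, Missing Data, Heteroscedastic Noise, Hard Thresholding, Minimax Rate

## 1. Introduction

Large covariance matrices often have to be estimated from data of uneven quality. Some pairs of variables are recorded together many times and others rarely, and the measurement error may change from entry to entry. It is natural to ask what accuracy a given data set allows.

Bickel and Levina [1] analyzed thresholding for sparse covariance matrices with complete data. Cai and Zhou [2] [3] found the minimax rates under the spectral and $l_1$ norms when the dimension $p$ is polynomially larger than the sample size. Rigollet and Tsybakov [4] gave a lower bound without that restriction and conjectured that it is always sharp.

For incomplete data, Loh and Wainwright [5], Lounici [6], and Park, Wang and Lim [7] studied bias-corrected sample covariances. Cai and Zhang [8] allowed any pattern that is independent of the data. Wang and Ye [9] added sub-Gaussian noise. For weak $l_q$ balls of radius $c$, they stated that the optimal squared $l_1$ risk is

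$$c^2\left(\frac{\log p}{n^*_{\min}}\right)^{1-q},\tag{1}$$

where $n^*_{\min}$ is the smallest pairwise sample size. Zheng and Allen [10] replaced $n^*_{\min}$ by local sample sizes in inference for graphical models. Sparse vectors with unequal noise levels were studied by Cavalier and Reiß [11] for estimation and by Chhor, Mukherjee and Sen [12] for detection.

The lower bound in [8] takes a supremum over patterns. Likewise, (1) is optimal only in the worst case, as Section 4 shows. To our knowledge, the minimax rate for a given pattern has not been determined. This paper defines two explicit functions $\Phi\le\bar\Phi$ of the noise-weighted pairwise sample sizes and proves the following.

1) For sub-Gaussian vectors in the sense of [2] [3], the minimax risk $\mathcal R$ satisfies $\min(\mathcal R,1)\asymp\min(\Phi^2,1)$ for every pattern and all noise levels. An adaptive thresholding estimator attains this rate.

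2) On the larger class of [9], where only the variances are bounded, the risk (again truncated at 1) lies between constant multiples of $\Phi^2$ and $\bar\Phi^2\le\Phi^2\log(ep)$. For bounded noise, $\bar\Phi^2$ is at most of the order of (1), and it can be polynomially smaller.

3) Both ends of this interval are attained, by two patterns with identical pairwise sample sizes.

Section 2 collects notation and tools. Section 3 introduces the model and proves the bounds. Section 4 evaluates them in examples, and Section 5 lists what remains open.

## 2. Theoretical Basis

For a matrix, $\|H\|_1=\max_j\sum_i|H_{ij}|$, and $H_j$ is the $j$th column. For $x\in\mathbb R^p$, $|x|_1$ and $|x|_2$ are the usual norms, and $x_I$ is the restriction to $I$. Let $x_{[1]},x_{[2]},\dots$ be the entries in order of decreasing modulus, and put

$$|x|_{(s)}=\sum_{m\le s}|x_{[m]}|,\qquad \Lambda(x)=\max_m|x_{[m]}|\sqrt{\log(em)}.$$

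The functional $\Lambda$ is known to describe the maximum of independent Gaussian variables with unequal variances; see [15]. Sums of largest coordinates are studied in [16].

The letter $C$ denotes absolute constants that may change between occurrences. Constants in $\asymp$ may depend on $q$. We write $f(z)=z+z^2$. For nonnegative arguments, $\sum_l f(z_l)\le f(\sum_l z_l)$, and $f(az)\le a^2f(z)$ if $a\ge1$.

Two facts about the sub-Gaussian norm $\|\cdot\|_{\psi_2}$ are needed [17, Sections 2.5–2.8]. Independent centered variables satisfy $\|\sum_k\xi_k\|_{\psi_2}^2\le C\sum_k\|\xi_k\|_{\psi_2}^2$. If the pairs $(\xi_k,\zeta_k)$ are independent and $\|\xi_k\|_{\psi_2}\|\zeta_k\|_{\psi_2}\le\alpha_k$, Bernstein's inequality gives

$$P\Big\{\Big|\sum_k(\xi_k\zeta_k-\mathbb E\xi_k\zeta_k)\Big|>C\big(|\alpha|_2\sqrt y+y\max_k\alpha_k\big)\Big\}\le2e^{-y},\qquad y\ge0.\tag{2}$$

Integrating such a tail bounds the $L^r$ norm, $r\ge1$, by a constant times the threshold at $y=r$.

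## 3. Covariance Matrix Estimation

Let $0\le q<1$ and $c\ge2$. For $q>0$ put $g(k)=c^{1/q}k^{1-1/q}$. For $q=0$ put $g(k)=\infty$ if $k\le c$, and $g(k)=0$ otherwise. In both cases $g$ is nonincreasing and $g(2)\ge2$. The parameter space is

$$\mathcal G_q(c)=\Big\{\Sigma:\ |\sigma_{[k]j}|\le g(k)/k\ \text{ for all }j,k,\quad\max_i\sigma_{ii}\le1\Big\},$$

where $\sigma_{[k]j}$ is the entry of $k$th largest modulus in column $j$. This is the class $\mathcal G_q(\rho,c_{n,p})$ of [9] with $\rho=1$. Dividing the data by $\sqrt\rho$ reduces a general $\rho$ to this case, with $c=c_{n,p}/\rho^q$.

### 3.1. Noisy Model

Let $F_k=X_k+\varepsilon_k\in\mathbb R^p$ for $k=1,\dots,n$. The entry $F_{ik}$ is observed if $S_{ik}=1$ and missing if $S_{ik}=0$.

**Assumption 1.** The pairs $(X_k,\varepsilon_k)$ are independent of each other and of $S$. Each $X_k$ has unknown mean $\mu$ and covariance $\Sigma$, and $\mathbb E\varepsilon_k=0$. The matrices $\Psi_k=\operatorname{Cov}(F_k)-\Sigma$ are known.

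All statements are conditional on $S$. Without some knowledge of the noise, $\Sigma$ is not identifiable. The estimator printed in [9] makes no noise correction and so targets $\operatorname{Cov}(F_k)$. We compare with that result after the correction is made.

**Assumption 2.** There are known levels $\eta_{ik}\ge0$ such that, whenever $t$ is a multiple of a coordinate vector,

$$\mathbb Ee^{\langle t,X_k-\mu\rangle}\le e^{|t|_2^2/2},\qquad\mathbb Ee^{\langle t,\varepsilon_k\rangle}\le e^{\sum_i\eta_{ik}t_i^2/2}.$$

**Assumption 3.** The inequalities of Assumption 2 hold for all $t\in\mathbb R^p$.

Assumption 2 covers every Gaussian $X_k$ with $\Sigma\in\mathcal G_q(c)$. After scaling by a constant, it also covers the linear model of [9]. Assumption 3 is the sub-Gaussian condition of [2] [3]. For Gaussian $X_k$ it bounds the largest eigenvalue of $\Sigma$.

For a fixed design $(S,\eta)$, let

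$$\mathcal R=\inf_{\tilde\Sigma}\sup\mathbb E\|\tilde\Sigma-\Sigma\|_1^2,$$

where the supremum is over all models with $\Sigma\in\mathcal G_q(c)$ that satisfy Assumptions 1 and 3. Define $\bar{\mathcal R}\ge\mathcal R$ in the same way with Assumptions 1 and 2.

Missingness and noise are combined in the weights

$$w_{ik}=\frac{S_{ik}}{1+\eta_{ik}},\qquad N_{ij}=\sum_kw_{ik}w_{jk},\qquad v_{ij}=N_{ij}^{-1/2}.$$

Without noise, $N_{ij}$ is the number of joint observations of variables $i$ and $j$. We assume $N_{\min}=\min_{i,j}N_{ij}>0$, since otherwise some entry is not identifiable. With $\bar F_i=\sum_kw_{ik}F_{ik}/\sum_kw_{ik}$, define a weighted and corrected version of the generalized sample covariance of [8]:

$$Y_{ij}=\frac1{N_{ij}}\sum_kw_{ik}w_{jk}\big[(F_{ik}-\bar F_i)(F_{jk}-\bar F_j)-(\Psi_k)_{ij}\big].$$

To state the rates, order each column as $v_{[1]j}\ge\dots\ge v_{[p]j}$. For $1\le s\le p$ put

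$$A_j(s)=\sum_{m\le s}v_{[m]j},\qquad B_j(s)=s\max_{s\le m\le p}v_{[m]j}\sqrt{\log\frac{em}s},\qquad V_j(s)=\Big(\sum_{m\le s}v_{[m]j}^2\Big)^{1/2}.$$

Regarding $A(s)$ and $V(s)$ as vectors indexed by $j$, define

$$\varphi(s)=\max\Big\{\max_jA_j(s),\ \max_jB_j(s),\ \Lambda(V(s))\Big\},\qquad\Phi=\max_{1\le s\le p}\min\{\varphi(s),g(s)\}.\tag{3}$$

The three terms are the costs of estimating $s$ entries of a column, of locating them, and of controlling all columns at once. Define $\bar\varphi$ and $\bar\Phi$ by (3) with $\Lambda(A(s))$ in place of $\Lambda(V(s))$.

Both $\varphi$ and $\bar\varphi$ are nondecreasing. Indeed, $s\sqrt{\log(em/s)}$ increases for $s\le m$, and the term $m=s$ of $B_j(s)$ is at most $A_j(s)$. Also $\varphi(s)/s$ is nonincreasing, because $A_j(s)/s$, $B_j(s)/s$ and $V_j(s)/s$ are. From $V_j\le A_j\le\sqrt s\,V_j$ and the definition of $\Lambda$,

$$\varphi(s)\le\bar\varphi(s)\le\sqrt{\min\{s,\log(ep)\}}\;\varphi(s),\qquad\bar\varphi(s)\le s\sqrt{\log(ep)/N_{\min}}.$$

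Using $\min(a,b)\le a^{1-q}b^q$ when $q>0$, we obtain

$$\Phi^2\le\bar\Phi^2\le\min\Big\{\Phi^2\log(ep),\ c^2\Big(\frac{\log(ep)}{N_{\min}}\Big)^{1-q}\Big\}.\tag{4}$$

### 3.2. Upper Bound for Estimating Sparse Covariance Matrix

Let $\hat\Sigma^{(s)}$ keep the $s$ entries of largest modulus in each column of $Y$ and set the others to zero. Let $\hat\Sigma$ keep instead the $\hat s_j$ largest entries of column $j$, where

$$\hat s_j\in\arg\max_{1\le s\le p}\big\{|Y_j|_{(s)}-\gamma f(\varphi(s))\big\}\tag{5}$$

and $\gamma$ is a sufficiently large absolute constant. Thus $\hat\Sigma$ is a hard thresholding estimator that uses neither $q$ nor $c$. The idea of choosing a threshold through a penalty comes from [13] [14]. Here the criterion is an $l_1$ sum and the penalty is computed from the design. Replacing either estimator by a nearest symmetric positive semidefinite matrix in $\|\cdot\|_1$ at most doubles its error.

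Put $D=Y-\Sigma$. The first lemma controls one column of $D$ at all noise scales together.

**Lemma 1.** Let Assumption 1 hold. Fix $j$, $s$ and $r\ge2$, and write $A,B,V$ for $A_j(s),B_j(s),V_j(s)$.

(a) Under Assumption 2, $\big\||D_j|_{(s)}\big\|_{L^r}\le C(B+\sqrt rA+B^2/s+rV^2)$.

(b) Under Assumption 3, $\big\||D_j|_{(s)}\big\|_{L^r}\le Cf(A+B+\sqrt rV)$.

**Proof:** We may take $\mu=0$. Relabel the variables so that $v_m:=v_{mj}$ is nonincreasing, and put $u=B/s$. Then

$$sv_s\le A,\qquad sv_s^2\le V^2,\qquad v_m\sqrt{\log(em/s)}\le u\quad(m\ge s).$$

Let $Z_{ik}=\sqrt{w_{ik}}F_{ik}$. Since $w_{ik}(1+\eta_{ik})\le1$, the triangle inequality gives

$$\|\langle t,Z_k\rangle\|_{\psi_2}\le C|t|_2.\tag{6}$$

This holds for coordinate vectors under Assumption 2, and for all $t$ under Assumption 3. These two assumptions are used only through (6).

Write $D_{mj}=L_m+Q_m$, where

$$L_m=\sum_ka_{mk}(Z_{mk}Z_{jk}-\mathbb EZ_{mk}Z_{jk}),\qquad a_{mk}=\frac{\sqrt{w_{mk}w_{jk}}}{N_{mj}},$$

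$$Q_m=\bar F_m\bar F_j-\bar F_mU_{jm}-\bar F_jU_{mj},\qquad U_{mj}=\frac1{N_{mj}}\sum_kw_{mk}w_{jk}F_{mk}.$$

We have $\sum_ka_{mk}^2=v_m^2$ and $a_{mk}\le v_m^2$. Because all weights are at most 1, each of $\bar F_m,\bar F_j,U_{mj},U_{jm}$ has sub-Gaussian norm at most $Cv_m$. Together with (2), this gives

$$P\{|Q_m|>Cv_m^2y\}\le8e^{-y},\qquad P\{|D_{mj}|>C(v_m\sqrt y+v_m^2y)\}\le10e^{-y}.\tag{7}$$

*Step 1: a bound from marginal tails.* Let $T_m\ge0$ satisfy $P\{T_m>y\}\le10e^{-y}$, with arbitrary dependence. We claim that for $a=1,2$,

$$\Big\|\big|(v_m^aT_m^{a/2})_m\big|_{(s)}\Big\|_{L^r}\le C\Big(su^a+r^{a/2}\sum_{m\le s}v_m^a\Big).\tag{8}$$

Minkowski's inequality handles the indices $m\le s$. Put $T'_m=(T_m-4\log(em/s))_+$ for $m>s$, put $T'_m=0$ for $m\le s$, and let $\tau=|T'|_{(s)}/s$. By convexity,

$$e^{\tau/2}\le1+\frac1s\sum_{m>s}(s/m)^2e^{T_m/2}.$$

The right side has mean at most $C$, so $\|\tau\|_{L^r}\le Cr$. Any set of at most $s$ indices above $s$ contributes at most $4su^a+sv_s^a\tau^{a/2}$. This proves (8).

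By (7), we may define $T_m$ through $|D_{mj}|=C(v_m\sqrt{T_m}+v_m^2T_m)$, and (a) follows. Defining $T_m$ through $|Q_m|=Cv_m^2T_m$ gives $\||Q|_{(s)}\|_{L^r}\le C(B^2+rV^2)$. For (b), it remains to bound $|L|_{(s)}$.

*Step 2: the indices $m\le s$.* Apply (2) with $\xi_k=Z_{jk}$ and $\zeta_k=\sum_mt_ma_{mk}Z_{mk}$. With products of vectors taken entrywise, (6) yields

$$P\big\{|\langle t,L\rangle|>C_1(|tv|_2\sqrt y+|tv^2|_2\,y)\big\}\le2e^{-y}.\tag{9}$$

For a set $I$, $|L_I|_1$ is the maximum of $\langle t,L\rangle$ over $2^{|I|}$ sign vectors. Taking moments of order $r+|I|$ therefore gives

$$\big\||L_I|_1\big\|_{L^r}\le Cf\big(\sqrt{r+|I|}\,|v_I|_2\big).$$

Let $k_l=2^l\lceil r\rceil$. Split $\{1,\dots,s\}$ into its intersections with $[1,k_1]$ and with $(k_l,k_{l+1}]$ for $l\ge1$. On the first piece the argument of $f$ is at most $C\sqrt rV$. On any other nonempty piece it is at most $\sqrt2\,k_lv_{k_l}$. By monotonicity, $\sum_{l\ge1:\,k_l<s}k_lv_{k_l}\le2A$. Hence

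$$\Big\|\sum_{m\le s}|L_m|\Big\|_{L^r}\le Cf(A+\sqrt rV).$$

*Step 3: the indices $m>s$.* Put

$$b=1+r/s,\qquad\ell_m=b+\log(m/s),\qquad\lambda=u+v_s\sqrt b,$$

so that $v_m^2\ell_m\le\lambda^2$. Consider $I\subset\{s+1,\dots,p\}$ with $|I|\le s$, and let $\ell(I)=\sum_{m\in I}\ell_m$. A vector with $t_m=\pm\ell_m$ on $I$ and zero elsewhere satisfies $|tv|_2^2\le\lambda^2\ell(I)$ and $|tv^2|_2\le\lambda^2\sqrt s$. Moreover,

$$\sum_I2^{|I|}e^{-3\ell(I)}\le\exp\Big(2\sum_{m>s}(s/m)^3\Big)\le e^s.$$

Use (9) with $y=3\ell(I)+s+x$, and put $\theta=C_1(\lambda+\lambda^2\sqrt s)$. With probability at least $1-2e^{-x}$, every such $I$ satisfies

$$\sum_{m\in I}\ell_m(|L_m|-3\theta)\le\theta(s+x).$$

Apply this to the subset of $I$ on which $|L_m|>3\theta$, and use $\ell_m\ge b$. It follows that $\max_I|L_I|_1\le3\theta s+\theta(s+x)/b$. Since $r/b\le s$, the $L^r$ norm of this maximum is at most $C\theta s\le Cf(s\lambda)$. Finally, $s\lambda\le B+A+\sqrt rV$. ∎

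**Lemma 2.** Let Assumption 1 hold, and put $W_s=\max_j|D_j|_{(s)}$.

(a) Under Assumption 2, $\|W_s\|_{L^2}\le C(1+\varphi(1))\bar\varphi(s)$.

(b) Under Assumption 3, there is an absolute constant $K$ such that $\Delta=\max_s\big(W_s-Kf(\varphi(s))\big)_+$ satisfies $\|\Delta\|_{L^2}\le Cf(\varphi(1))$.

**Proof:** Give each column a positive integer label $m(j)$, using no label more than twice. Let $r\ge2$ and $r_j=r+2\log(em(j))$. Then

$$\max_j\|\xi_j\|_{L^{r_j}}\le a\quad\Longrightarrow\quad\big\|\max_j|\xi_j|\big\|_{L^r}\le2ea.\tag{10}$$

Indeed, $\max_j(|\xi_j|/ea)^r\le1+\sum_j(|\xi_j|/ea)^{r_j}$, and the right side has mean at most $1+2\sum_m(em)^{-2}\le2$. We also use $V_j(s)^2\le A_j(1)A_j(s)$. Ranks below refer to decreasing order, with ties broken arbitrarily.

(a) Take $r=2$, and let $m(j)$ be the smaller of the ranks of $j$ in $A(s)$ and in $A(1)$. Then

$$\sqrt{r_j}A_j(s)\le2\bar\varphi(s),\qquad\sqrt{r_j}A_j(1)\le2\varphi(1),\qquad B_j(s)/s\le\varphi(1).$$

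Lemma 1(a) and (10) give the claim.

(b) Let $m(j)$ be the rank of $j$ in $V(s)$. Lemma 1(b) and (10) give

$$\|W_s\|_{L^r}\le Cf\big(\varphi(s)+\sqrt{r\varphi(1)\varphi(s)}\big).$$

Group the values of $s$ according to $l=\lfloor\varphi(s)/\varphi(1)\rfloor\ge1$, and let $s_l$ be the largest member of a nonempty group. Then $\|W_{s_l}\|_{L^{l+2}}\le a_l:=C_2f(l\varphi(1))$. Take $K=eC_2$. Since $W_s$ is nondecreasing in $s$,

$$\mathbb E\Delta^2\le\sum_l\mathbb E\big[W_{s_l}^2\mathbf 1\{W_{s_l}>ea_l\}\big]\le\sum_la_l^2e^{-l}\le Cf(\varphi(1))^2.\qquad∎$$

Let $\beta_s=\max_j\sum_{m>s}|\sigma_{[m]j}|$ be the error of the best approximation of $\Sigma$ with $s$ entries per column.

**Theorem 1.** Let Assumption 1 hold.

(a) Under Assumption 3, for every design and every $\Sigma$,

$$\mathbb E\|\hat\Sigma-\Sigma\|_1^2\le C\min_{1\le s\le p}\big\{\beta_s+f(\varphi(s))\big\}^2.\tag{11}$$

If $\Sigma\in\mathcal G_q(c)$ and $\Phi\le1$, this is at most $C(1-q)^{-2}\Phi^2$.

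(b) Let Assumption 2 hold and $\varphi(1)\le1$. There is an $s$, depending only on the design, $q$ and $c$, such that

$$\mathbb E\|\hat\Sigma^{(s)}-\Sigma\|_1^2\le C(1-q)^{-2}\bar\Phi^2\qquad\text{for all }\Sigma\in\mathcal G_q(c).$$

**Proof:** Suppose that the set $I$ of the $t$ largest entries of $Y_j$ is kept. The error in column $j$ is $|(D_j)_I|_1+|\Sigma_j|_1-|(\Sigma_j)_I|_1$. For any $s$,

$$|\Sigma_j|_1\le\beta_s+|Y_j|_{(s)}+W_s,\qquad|(\Sigma_j)_I|_1\ge|Y_j|_{(t)}-W_t.$$

So the error is at most

$$\beta_s+W_s+2W_t+|Y_j|_{(s)}-|Y_j|_{(t)}.\tag{12}$$

Take $t=\hat s_j$ and $\gamma\ge2K$. By (5), the last difference is at most $\gamma f(\varphi(s))-\gamma f(\varphi(t))$. Hence

$$\|\hat\Sigma-\Sigma\|_1\le\beta_s+\tfrac32\gamma f(\varphi(s))+3\Delta,$$

and Lemma 2(b) proves (11).

If $\Phi\le1$, then $\varphi(1)\le1$, because $g(1)\ge2$. Let $s$ be the largest index with $\varphi(s)\le g(s)$, so that $\varphi(s)\le\Phi$. If $s=p$, then $\beta_s=0$. Otherwise $g(s+1)\le\Phi$, and comparison with an integral gives

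$$\beta_s\le\sum_{k>s}\frac{g(k)}k\le\frac{g(s+1)}{1-q}\le\frac{\Phi}{1-q}.$$

This completes (a).

For (b), note that $\bar\varphi(1)=\varphi(1)\le1$, and choose $s$ in the same way from $\bar\varphi$. Then $\bar\varphi(s)\le\bar\Phi$ and $\beta_s\le\bar\Phi/(1-q)$. With $t=s$, (12) equals $\beta_s+3W_s$, and Lemma 2(a) applies. ∎

The condition $\varphi(1)\le1$ holds if $\log(ep)\le N_{\min}$. When the noise levels are bounded, $N_{\min}$ is of order $n^*_{\min}$. By (4), part (b) therefore contains the upper bound (1). The conditions $\log p=o(\sqrt{n^*_{\min}})$ and $p\ge\sqrt{n^*_{\min}}$ of [9] are not needed.

**Remark.** Adaptation is also possible under Assumption 2, at a logarithmic cost. Let $\log(ep)\le N_{\min}$ and $\tilde\varphi(s)=\sqrt{\log(ep)}\max_jA_j(s)\le s\tilde\varphi(1)$. Lemma 1(a) with $r=2+3\log p$ gives $\|W_s\|_{L^r}\le C_3\tilde\varphi(s)$. Hence

$$\sum_s\mathbb E\big(W_s-eC_3\tilde\varphi(s)\big)_+^2\le C_3^2p^{-3}\sum_s\tilde\varphi(s)^2\le C_3^2\tilde\varphi(1)^2.$$

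So (11) holds when $\tilde\varphi$ replaces $f\circ\varphi$ in both (5) and (11). The same choice of $s$ as above bounds the resulting risk by $C(1-q)^{-2}$ times the right side of (4).

### 3.3. Lower Bound for Estimating Sparse Covariance Matrix

We use the following form of Fano's lemma; see [18, Chapter 2].

**Lemma 3.** Suppose $M\ge2$ distributions have pairwise Kullback divergences at most $\frac18\log M$, and their parameters are at mutual distance at least $d$. Under the uniform prior, every estimator has mean distance at least $d/10$ from the parameter.

**Proof:** For $M\ge3$, Fano's inequality bounds the error probability of any test below by $7/8-\log2/\log3>1/5$. For $M=2$, Pinsker's inequality gives the bound $\frac12(1-\frac14\sqrt{\log2})>1/5$. The test that picks the nearest parameter errs only if the estimation error is at least $d/2$. ∎

As in [3] [4], the hypotheses perturb one row and column of a diagonal matrix. Here the size and the position of the perturbation are fitted to the design.

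**Theorem 2.** There is an absolute constant $\kappa>0$ such that, for every design, every $0\le q<1$ and every $c\ge2$,

$$\mathcal R\ge\kappa\min(\Phi^2,1).$$

The bound already holds for centered Gaussian $X_k$ and independent noise $\varepsilon_{ik}\sim N(0,\eta_{ik})$.

**Proof:** Let $s_0$ attain the maximum defining $\Phi$. Put

$$s=\max(s_0-1,1),\qquad\delta=\min(\Phi,1)/8,\qquad\epsilon=1/40.$$

Then $\varphi(s)\ge\varphi(s_0)/2\ge\delta$ and $g(s+1)\ge\min(\Phi,2)\ge2\delta$.

Let $H(j,h)$ be the symmetric matrix whose $j$th row and column equal $h$ and whose other entries vanish. All hypotheses have the form

$$\Sigma=\tfrac12\mathbf I+H(j,h),\qquad|\operatorname{supp}h|\le s,\qquad|h|_1\le\delta.$$

The eigenvalues of $\Sigma$ lie in $[3/8,5/8]$, so Assumption 3 holds. Each column has at most $s$ nonzero off-diagonal entries, of total modulus at most $\delta$. Its $k$th largest entry is thus at most $\delta/(k-1)\le g(k)/k$ for $2\le k\le s+1$, and is zero for larger $k$. Hence $\Sigma\in\mathcal G_q(c)$.

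Let $\Omega,\Omega'$ be the covariances of the observed part of $(\sqrt{w_{ik}}F_{ik})_i$ under two hypotheses. Their eigenvalues lie in $[3/8,1]$. The divergence is $\frac12\sum(\lambda-1-\log\lambda)$, summed over the eigenvalues $\lambda\ge3/8$ of $\Omega'^{-1}\Omega$. Since $\lambda-1-\log\lambda\le(\lambda-1)^2/\lambda$, it is at most $\frac12(8/3)^3\|\Omega-\Omega'\|_F^2$. Summing over samples,

$$\mathrm{KL}(P_\Sigma\|P_{\Sigma'})\le10\sum_{i,j}N_{ij}(\sigma_{ij}-\sigma'_{ij})^2.$$

Suppose that $\Sigma-\Sigma'=H(j,h)-H(j',h')$, where both $(j,h)$ and $(j',h')$ satisfy

$$\sum_ih_i^2/v_{ij}^2\le\epsilon^2\log(eM)\tag{13}$$

for some $M\ge2$. Then the divergence is at most $80\epsilon^2\log(eM)\le\frac18\log M$, as Lemma 3 requires.

One of the three terms of $\varphi(s)$ is at least $\delta$. In the first two cases, relabel the variables so that $v_m=v_{mj}$ is nonincreasing.

*Case 1: $A_j(s)\ge\delta$ for some $j$.* Take $h_m=\pm\epsilon\delta v_m/A_j(s)$ for $m\le s$, with independent uniform signs. Given the other signs, the two choices for coordinate $m$ satisfy (13) with $M=2$. By Lemma 3, the mean error in that entry is at least $|h_m|/5$. The mean error in column $j$ is thus at least $\epsilon\delta/5$.

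*Case 2: $B_j(s)\ge\delta$ for some $j$.* Choose $m\ge s$ with $sv_m\sqrt{\log(em/s)}\ge\delta$. Form $s$ disjoint groups of size $\lfloor m/s\rfloor$ in $\{1,\dots,m\}$. Independently in each group, place one entry $\pm\epsilon\delta/s$ with uniform position and sign.

Given the other groups, there are $M=2\lfloor m/s\rfloor\ge m/s$ choices. They satisfy (13) and are at mutual $l_1$ distance $2\epsilon\delta/s$. Applying Lemma 3 in each group and summing gives mean error at least $\epsilon\delta/5$.

*Case 3: $\Lambda(V(s))\ge\delta$.* For some $m$, there are $m$ columns with $V_j(s)\sqrt{\log(em)}\ge\delta$. For each of them, put

$$h^j_i=\epsilon\delta\,v_{ij}^2/V_j(s)^2$$

on the $s$ rows with largest $v_{ij}$, and $h_i^j=0$ elsewhere. Then $|h^j|_1=\epsilon\delta$ and $\sum_i(h_i^j/v_{ij})^2\le\epsilon^2\log(em)$.

For $j\ne j'$, column $j$ of $H(j',h^{j'})$ vanishes outside row $j'$. Looking at columns $j$ and $j'$ therefore gives

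$$\|H(j,h^j)\pm H(j',h^{j'})\|_1\ge\epsilon\delta-\min(h^j_{j'},h^{j'}_j).$$

Each $h^j$ has at most one entry above $\epsilon\delta/2$. So the pairs $\{j,j'\}$ for which this minimum exceeds $\epsilon\delta/2$ are disjoint. Delete one column from each such pair. The remaining matrices $\pm H(j,h^j)$ give $M\ge\max(m,2)$ hypotheses. They satisfy (13) and are at mutual distance at least $\epsilon\delta/2$. By Lemma 3, the mean error is at least $\epsilon\delta/20$.

In every case, Jensen's inequality gives $\mathcal R\ge(\epsilon\delta/20)^2$. ∎

Combining Theorems 1 and 2 gives the main result.

**Corollary.** For every design, every $0\le q<1$ and every $c\ge2$,

$$\min(\mathcal R,1)\asymp\min(\Phi^2,1),\qquad\kappa\min(\Phi^2,1)\le\min(\bar{\mathcal R},1)\le C(1-q)^{-2}\bar\Phi^2.$$

The next theorem shows that, without Assumption 3, the matrix $(N_{ij})$ does not determine the rate.

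**Theorem 3.** Let $q=0$. Take integers $M\ge c\ge2$, $p=Mc$ and $n_0\ge c^2\log(ep)$. There are two noiseless patterns with the same matrix $(N_{ij})$ whose minimax risks over Gaussian laws with $\Sigma\in\mathcal G_0(c)$ have the respective orders

$$\bar\Phi^2\asymp\frac{c^2\log p}{n_0}\qquad\text{and}\qquad\Phi^2\asymp\frac{c^2+c\log p}{n_0}.$$

**Proof:** Divide the variables into $M$ groups, each with one hub and $c-1$ leaves.

- In the first pattern, each group has $n_0$ samples that record exactly that group.
- In the second, each leaf has $n_0$ samples that record exactly that leaf and its hub.

In both patterns, give every pair other than a leaf and its hub the overlap $n_0p^2$, by adding samples that record only that pair. Then add samples recording a single variable until the diagonals of the two overlap matrices agree.

Thus $v_{ij}=v:=n_0^{-1/2}$ for a leaf and its hub, and $v_{ij}\le v/p$ otherwise. Every column has $A_j(c),B_j(c)\le cv$ and $V_j(c)\le\sqrt c\,v$. The $M\ge\sqrt p$ hubs have $A_j(c)\ge cv/2$ and $V_j(c)\ge\sqrt{c/2}\,v$. This gives the stated orders of $\Phi=\varphi(c)$ and $\bar\Phi=\bar\varphi(c)$. Both are at most 1 by (4).

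In the second pattern, each $Z_k$ has at most two nonzero coordinates, so (6) holds for all $t$. The proof of Theorem 1(a) applies, and Theorem 2 matches it.

In the first pattern, Theorem 1(b) gives the upper bound. For the lower bound, let all leaves of group $l$ equal one standard normal variable $G_l$, and let the hubs be standard normal. Under hypothesis $l$, the hubs and $G_1,\dots,G_M$ are independent, except that hub $l$ and $G_l$ have correlation $a=\frac14\sqrt{(\log M)/n_0}$.

These $M$ covariance matrices lie in $\mathcal G_0(c)$ and are at mutual distance $(c-1)a$. Hypotheses $l$ and $l'$ differ only on the samples recording the whole of group $l$ or $l'$. Their divergence is $n_0a^2/(1-a^2)\le\frac18\log M$. Lemma 3 completes the proof. ∎

## 4. Analysis of Examples

This section evaluates the rates analytically. Each statement about $\mathcal R$ or $\bar{\mathcal R}$ refers to the range in which the displayed rate is at most 1.

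**1) One rarely observed pair.** Let $N_{12}=n_0\le n/2$, and let all other overlaps lie in $[n/2,n]$. For $s\le\sqrt p$, both $\varphi(s)$ and $\bar\varphi(s)$ have order $n_0^{-1/2}+s\sqrt{(\log p)/n}$. So for $q=0$ and $c\le\sqrt p$,

$$\mathcal R\asymp\bar{\mathcal R}\asymp\frac1{n_0}+\frac{c^2\log p}n,$$

whereas (1) gives $c^2(\log p)/n_0$.

**2) Staggered entry and dropout.** For every interval $\{a,\dots,b\}\subset\{1,\dots,p\}$, let $n_0$ noiseless samples record exactly that interval. Then $N_{ij}=n_0\,i(p+1-j)$ for $i\le j$, and $n^*_{\min}=n_0$.

With $d_i=\min(i,p+1-i)$ we have $N_{ij}\ge n_0d_id_j$, and the $m$th smallest $d_i$ is at least $m/2$. Hence $v_{[m]j}\le\sqrt{2/(n_0md_j)}$, and $A_j(s),B_j(s)\le C\sqrt{s/(n_0d_j)}$. On the other hand, $v_{[m]1}=(n_0m)^{-1/2}$. Therefore $\varphi(s)\asymp\bar\varphi(s)\asymp\sqrt{s/n_0}$. The function $\sqrt{s/n_0}$ crosses $g$ at $s=(c^2n_0^q)^{1/(2-q)}$, so

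$$\mathcal R\asymp\bar{\mathcal R}\asymp\min\Big\{\frac p{n_0},\ \Big(\frac c{n_0^{1-q}}\Big)^{2/(2-q)}\Big\}.$$

Compared with (1), the logarithm disappears and the power of $c$ is smaller. For $q>0$, the decay in $n_0$ is also polynomially faster.

The same rate can arise from noise alone. For complete data with $1+\eta_{ik}=p/i$, the calculation applies with $d_i=i$ and $n_0=n/p^2\ge1$.

**3) Complete data.** With a common noise level $\eta$,

$$\varphi(s)=(1+\eta)\,s\sqrt{\log(ep/s)/n}.$$

For $q=0$ and $\eta=0$ this is the rate conjectured in [4], which thus holds under Assumption 3.

It fails on the class used in [4], namely positive definite correlation matrices with at most $R$ nonzero off-diagonal entries per column. Take $p=2R\ge4$ and $n\ge R^2\log p$. For $i\le R$ let $X_i=(G+G_i)/\sqrt2$. Let $G$, the $G_i$ and the remaining $R$ variables be independent standard normal, except that one of the remaining variables has correlation $a=\frac14\sqrt{(\log R)/n}$ with $G$.

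These $R$ hypotheses are at mutual distance at least $Ra/\sqrt2$. Even if $G$ is revealed, their divergences are $na^2/(1-a^2)\le\frac18\log R$. By Lemma 3, the squared risk is at least a constant times $R^2(\log p)/n$, while the conjectured order is $R^2/n$.

## 5. Summary and Outlook

For jointly sub-Gaussian data, this paper determines the minimax $l_1$ risk of sparse covariance estimation under each pattern of missingness and each array of known noise levels. The rate is the explicit function (3) of the weighted overlaps, and a thresholding estimator attains it without knowing the sparsity. When only the coordinates are sub-Gaussian, the overlaps determine the risk up to a factor $\log(ep)$, and that factor can occur.

Three questions remain.

1) Under Assumption 2 alone, the exact rate of a general design is not determined here. By Theorem 3, it must involve the joint observation of three or more variables.

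2) The lower bound stops at a constant, so it does not describe how the risk grows when consistent estimation is impossible.

3) The noise covariance is assumed known. The cost of estimating it from replicated measurements has not been studied here.
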